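# CacheAgg: Asymptotically Free Privacy in Secure Aggregation of Integer Sums and Fixed-Alphabet Symmetric Rules with $o(N)$ Colluders and Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ users holds a model with $L$ entries in $\{0,\dots,\ell-1\}$. Secure aggregation schemes that add these integers in a finite field make each user send about $\log(N\ell)$ bits per entry, whereas the cut-set bound is $\log\ell$. We show that asymptotically none of this excess is necessary. We propose CacheAgg, a zero-error, perfectly private scheme that uses private links and no dealer. It tolerates $T$ semi-honest users colluding with the server and $D$ users that stay silent throughout. For long models and $T+D=o(N)$, it computes the integer sum with a per-user load of $(1+o(1))\log\ell$ bits per entry, and its server load is also within a factor $1+o(1)$ of the cut-set bound. For fixed $\ell$, the same holds for every coordinate-wise symmetric rule, including the histogram, the median and the majority vote. For the sum, and for symmetric rules that distinguish all symbols, we show that this per-user load is optimal when $T\ge1$ and is unattainable unless $T=o(N)$. The main tool is a secret sharing scheme of rate approaching one whose shares convert locally into linear shares of any function of an entry.

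## I. Introduction

In federated learning, a server combines models that users have trained on private data [1]. Secure aggregation reveals the combination and hides the individual models [2]. Since models are long, users quantize their entries, often to one or two bits. This raises the question of how many bits privacy adds to a quantized model.

For sums over a finite field, the cost is well understood. SwiftAgg+ [3] uses ramp sharing [4] to achieve $1+o(1)$ field symbols per entry, at each user and at the server, when $T+D=o(N)$. Exact rates are known with a dealer [5], with keys distributed by the users [6], and with unrestricted interaction [7].

A sum of integers, however, needs a field with more than $N(\ell-1)$ elements. In bits, the per-user load of SwiftAgg+ therefore exceeds the cut-set bound by a factor $\log_\ell(\ell N)$, and [3] leaves this gap open. For a million users with binary entries, the factor is about 20. Some excess is unavoidable in small systems: to add the bits of two users securely, each link to the receiver must carry $\log 3$ bits [8].

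Part of the gap can be removed by known methods. In Prio+ [9], clients upload Boolean shares to non-colluding servers, which interact to convert them into arithmetic shares. In the present setting, one can evaluate an adder circuit with packed sharing [10] over algebraic-geometry codes [11]. This gives a load of $O(\log\ell)$. It cannot reach the cut-set bound, because these sharings spend at least two symbols per input symbol in order to support multiplication.

In this paper, we propose CacheAgg, which closes the gap. For $L\to\infty$, we prove the following.

1. If $T+D=o(N)$, the integer sum can be computed with both loads within a factor $1+o(1)$ of their cut-set bounds, for every $\ell$.
2. For fixed $\ell$, the same is true of every coordinate-wise symmetric rule.
3. For rules that distinguish all symbols, the condition $T=o(N)$ in these two results is necessary.
4. For fixed $\ell$ and $1\le T+D\le N/\log^4N$, three rounds and $O(N(T+D)\log^4N)$ links suffice for the sum.

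In CacheAgg, each entry is masked modulo $\ell$ and sent to only one user. A few parity symbols make the masked entry linearly recoverable from what *other* users hold. Those other users hold shares of the mask, so they can remove it by a local multiplication. Mask shares are expensive, so we place them in such a way that each one serves many entries.

This placement is inspired by coded caching [12], particularly its product-type variants [13]. We also borrow the pairing of a masked value with a shared table [14], limited independence from sparse sums [15], and degree reduction by resharing [16]. The converse combines a transcript argument from [8] with the averaging argument of [7]. Table I summarizes the loads.

**Table I.** Per-user load in bits per entry, for fixed $\ell$, $T\ge1$, $T+D=o(N)$ and $L\to\infty$.

| Approach | Rule | Per-user load |
|---|---|---|
| SwiftAgg+ [3] | integer sum | $(1+o(1))\log(N\ell)$ |
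| Packed adder circuit [10], [11] | integer sum | $O(\log\ell)$, constant at least 2 |
| Proposed CacheAgg | every symmetric rule | $(1+o(1))\log\ell$ |
| Cut-set bound | integer sum | $\log\ell$ |

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_n$ for the integers modulo $n$. Logarithms are binary, $\mathbb 1[\cdot]$ is an indicator, and $\tau_{-\gamma}$ is the tuple $\tau$ without its $\gamma$th component.

## II. Problem Formulation

There are $N$ users and one server. User $n$ has a model $\mathbf W_n\in\{0,\dots,\ell-1\}^L$, where $\ell\ge2$, and a finite amount of independent local randomness. In synchronous rounds, users send messages to each other and to the server over private links. The server does not transmit.

As in [3], a set $\mathcal D$ of at most $D$ users stays silent throughout. This set is unknown to the users in the first round, but it is not secret. Reporting it takes $N$ bits, so we let the server's decoder depend on it. Each message has an alphabet determined by the round, the link and $\mathcal D$. Its *size* is the logarithm of the number of elements of that alphabet.

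A *rule* maps the surviving users' entries in one coordinate to a value. Applying it to all coordinates gives the output $\mathbf Y$. Let $\mu\ge2$ be the largest number, over $\mathcal D$, of values that the rule can take. For the integer sum, $\mu=N(\ell-1)+1$.

A rule is *symmetric* if it depends only on the histogram of the surviving entries. In that case $\mu\le(N+1)^\ell$. A rule is *sensitive* if, with $\mathcal D=\emptyset$, any change of one user's entry changes the value for some choice of the other entries. The sum, histogram, median and maximum are sensitive.

Let $\mathcal X$ denote the messages received by the server. Let $V_{\mathcal T}$ consist of the models, randomness and received messages of a set $\mathcal T$ of users. We require the following for every $\mathcal D$, every $|\mathcal T|\le T$ and every joint distribution of the models.

**1. Correctness:** The server recovers $\mathbf Y$ from $\mathcal X$ without error.

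**2. Privacy Constraint:**
$$I(\mathbf W_{[N]};V_{\mathcal T},\mathcal X\mid \mathbf W_{\mathcal T},\mathbf Y)=0,\tag{1}$$
$$I(\mathbf W_{[N]};V_{\mathcal T}\mid \mathbf W_{\mathcal T})=0.\tag{2}$$
Condition (1) is the constraint of [3]. Condition (2) adds that users acting without the server learn nothing.

**Definition 1 (Communication loads).** The per-user load $R_{\rm user}$ is the total size of all messages divided by $NL$. The server load $R_{\rm server}$ is the size of $\mathcal X$ divided by $L$. Both are maximized over $\mathcal D$ and taken in the limit $L\to\infty$.

Size is an upper bound on entropy, so our achievability results also hold for the entropy-based loads of [3]. The notation $o(\cdot)$ refers to $N\to\infty$.

## III. Main Results

**Theorem 1.** *Let $T+D=o(N)$ and let $\ell=\ell(N)\ge2$ be arbitrary. The integer sum can be securely computed with*
$$R_{\rm user}\le(1+o(1))\log\ell,\qquad R_{\rm server}\le(1+o(1))\log\big(N(\ell-1)+1\big).$$

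*Proof.* See Section VI-C. ∎

**Theorem 2.** *Fix $\ell\ge2$ and let $T+D=o(N)$. Every symmetric rule can be securely computed with*
$$R_{\rm user}\le(1+o(1))\log\ell,\qquad R_{\rm server}\le(1+o(1))\log\mu,$$
*where the $o(1)$ terms do not depend on the rule.*

*Proof.* See Section VI-B. ∎

**Theorem 3.** *Let $T\ge1$. Every scheme for a sensitive rule satisfies $R_{\rm server}\ge\log\mu$ and, for every integer $0\le T'\le\min\{T,N-2\}$,*
$$R_{\rm user}\ge\frac{N-1}{N-T'-1}\left(\log\ell-\frac{\log\mu}{N-T'}\right).\tag{3}$$

*Proof.* See Section VI-D. ∎

**Corollary 1.** *Let $T\ge1$ and $D=o(N)$. Consider the integer sum, or sensitive symmetric rules on a fixed alphabet. The optimal per-user load is $(1+o(1))\log\ell$ if and only if $T=o(N)$.*

*Proof.* In both cases $\log\mu=o(N\log\ell)$. Sufficiency follows from Theorems 1 and 2 and from (3) with $T'=0$. If $T\ge\delta N$ along a subsequence, with $0<\delta\le1/2$, take $T'=\lfloor\delta N\rfloor$. Then (3) gives $R_{\rm user}\ge(\frac1{1-\delta}-o(1))\log\ell$. ∎

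The schemes of Theorems 1 and 2 use a number of rounds that grows with $N$, though not with $L$. For additive rules, three rounds suffice, and links can be traded for load.

**Theorem 4.** *There are absolute constants $C,\theta_0>0$ with the following property. Let $T\ge1$, $\nu\le N$ and $\theta=(T+D)/\nu\le\theta_0$. Let $p\ge2\nu$ be prime, and let $g_n:\{0,\dots,\ell-1\}\to\mathbb F_p^r$ be arbitrary public maps. The rule $\sum_{n\notin\mathcal D}g_n(w_n)$ can be securely computed in three rounds, over at most $(N+1)\nu$ links, with*
$$R_{\rm user}\le\log\ell+C(\ell+r)\,\theta^{1/3}\log\tfrac1\theta\,\log p,\qquad R_{\rm server}=\Big(1+\frac{T}{\nu-T-D}\Big)r\log p.$$

*Proof.* See Section VI-A. ∎

**Remark 1.** For the integer sum with fixed $\ell$ and $T+D\le N/\log^4N$, take $2N\ell<p\le4N\ell$ and $\nu=\lceil(T+D)\log^4N\rceil$. Both cut-set bounds are then met asymptotically in three rounds.

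**Remark 2.** The map $g_n$ may be the decoder of user $n$'s own vector quantizer. The server then obtains the sum of the decompressed models, while the leading term of the load is the length of the compressed index.

## IV. Illustrative Example

Let $\ell=2$, $T=1$ and $D=0$. Write the entries as signs $\pm1$, and let $p>N$ be an odd prime. Among the users, choose $\Gamma$ groups of $B$ *helpers* each, and two *parity helpers*. A tuple $\tau\in[B]^\Gamma$ selects one helper from each group.

Each user indexes a block of $\Gamma B^\Gamma$ entries as $w_{\tau,\gamma}$, with $\gamma\in[\Gamma]$, and takes the following steps.

1. **Masking:** It draws independent uniform signs $z_{\gamma,\tau_{-\gamma}}$. It sends $s_{\tau,\gamma}=w_{\tau,\gamma}z_{\gamma,\tau_{-\gamma}}$ to helper $\tau_\gamma$ of group $\gamma$.
2. **Placing the masks:** It sends $z_{\gamma,\tau_{-\gamma}}$ to the $\Gamma-1$ helpers selected by $\tau_{-\gamma}$ and to both parity helpers.
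3. **Sending parities:** It gives the parity helpers uniform additive shares $a_\tau,b_\tau\in\mathbb F_p$ of $\sum_\gamma s_{\tau,\gamma}$.

A group member sees each masked entry under a different mask, and receives none of these masks. A parity helper sees only masks and uniform field elements. Thus no single helper learns anything. On the other hand,
$$w_{\tau,\gamma}=z\,a_\tau+z\,b_\tau-\sum_{\gamma'\ne\gamma}z\,s_{\tau,\gamma'}\pmod p,\qquad z=z_{\gamma,\tau_{-\gamma}},$$
and each of the $\Gamma+1$ terms is known to one helper. These helpers add their terms over all users. They then run SwiftAgg+ among themselves, which costs about $\Gamma$ field symbols per coordinate for the whole network.

Each mask is used $B$ times, so Steps 1–3 cost
$$1+\frac{\Gamma+1}{B}+\frac{2\log p}{\Gamma}$$
bits per entry. For $N=10^6$, $p=1000003$, $\Gamma=200$ and $B=4000$, the total load is below $1.26$ bits, against $19.9$ for SwiftAgg+. These blocks are astronomically long. With $\Gamma=6$ and $B=7$, a block has fewer than $10^6$ entries and the load is below $8.7$ bits.

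This example fails against two colluders. The general scheme therefore secret-shares the masks, and replaces their repetition by $T$-wise independence.

## V. The Proposed CacheAgg Scheme

### A. Sharing Tools

Let $\nu$ of the users be helpers. We use a set $\mathcal P$ of $2\nu$ points and nested $\mathbb F_q$-linear spaces $\mathcal L(0)\subseteq\mathcal L(1)\subseteq\cdots$ of functions on $\mathcal P$, containing the constants. For some integer $\eta\ge0$, they satisfy:

- **(P1)** The product of elements of $\mathcal L(d)$ and $\mathcal L(d')$ lies in $\mathcal L(d+d')$.
- **(P2)** An element of $\mathcal L(d)$ is determined by its values at any $d+1$ points.
- **(P3)** Any values at any $k$ points are taken by some element of $\mathcal L(k-1+\eta)$.

If $q\ge2\nu$, polynomials of degree at most $d$ give such spaces with $\eta=0$. This case suffices for Theorem 4.

More generally, take a smooth, projective, absolutely irreducible curve over $\mathbb F_q$ with genus $\mathfrak g$ and more than $2\nu$ rational points. Let $\mathcal P$ consist of $2\nu$ of them. Let $\mathcal L(d)$ consist of the functions whose only pole has order at most $d$ and lies at one further rational point. By the Riemann–Roch theorem, (P1)–(P3) hold with $\eta=2\mathfrak g$ [17].

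To *interpolate at random* $k$ prescribed values is to choose uniformly among the elements of $\mathcal L(k+T-1+\eta)$ that take them. By (P3) and linearity, the values of the chosen function at any $T$ other points are independent and uniform.

Each helper has a distinct *home point* in $\mathcal P$. The remaining points are $\beta_1,\dots,\beta_\nu$. A *sharing of width $K$* of $\mathbf x\in\mathbb F_q^K$ is an element of $\mathcal L(K+T-1+\eta)$ with values $\mathbf x$ at $\beta_1,\dots,\beta_K$. The helpers *hold* it if each surviving helper knows its value at that helper's home point. A user *deals* a sharing by interpolating at random and sending these values.

**Lemma 1 (Transposition).** *Let $Q_1,\dots,Q_K\in\mathcal L(d)$, with $K\le\nu$. Suppose that more than $d$ surviving helpers are assigned distinct public points, and each knows all $Q_k$ at its point. After each of them deals one sharing of width $K$, the helpers hold a sharing of $(Q_1(x),\dots,Q_K(x))$ for every $x\in\mathcal P$.*

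*Proof.* Helper $h$, with point $x_h$, deals a sharing $P_h$ of $(Q_k(x_h))_{k\in[K]}$. By (P2), there are public coefficients with $Q(x)=\sum_h\lambda_{x,h}Q(x_h)$ for all $Q\in\mathcal L(d)$. The required sharing is $\sum_h\lambda_{x,h}P_h$. ∎

### B. Parameters

Choose a positive integer $E\ge T+D+\eta$, and set
$$\theta=\frac E\nu,\quad \Gamma=\lceil\theta^{-1/3}\rceil,\quad c=\Big\lceil\log\frac8\theta\Big\rceil,\quad \kappa=16cE,\quad B=\Big\lfloor\frac{\nu}{\Gamma+2c+2}\Big\rfloor .$$
We assume $\theta\le\theta_0$ for a sufficiently small absolute constant $\theta_0$. Then
$$2c+2\le\Gamma,\qquad B\ge\frac{\nu}{4\Gamma}\ge2\Gamma E,\qquad \nu-\Gamma B\le(2c+3)B.\tag{4}$$

**Lemma 2 (Sparse masks).** *There are sets $\mathcal A_v\subseteq[\kappa]$ of size $c$, for $v\in\mathbb Z_B$, with the following property. If $Z_1,\dots,Z_\kappa$ are independent and uniform on $\mathbb Z_\ell$, then any $E$ of the sums $\sum_{a\in\mathcal A_v}Z_a$ are independent and uniform.*

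*Proof.* Divide $[\kappa]$ into $c$ parts of size $16E$. Let each set pick one uniform element of each part, independently.

Consider $j\le E$ of the sets. If no element belongs to exactly one of them, then at least $cj/2$ of their $cj$ picks repeat an earlier pick. Each pick does so with conditional probability at most $j/(16E)$. The probability of this event is therefore at most
$$2^{cj}\Big(\frac{j}{16E}\Big)^{cj/2}\le\Big(\frac{j}{2^cE}\Big)^j .$$
There are at most $(eB/j)^j$ such families, and $B\le\nu\le2^cE/8$. The union bound gives $\sum_{j\ge1}(e/8)^j<1$.

Hence the sets can be chosen so that every nonempty family of at most $E$ of them has an element covered exactly once. The sum containing that element is uniform given the other sums in the family. Remove it and use induction. ∎

### C. Steps of the Scheme

**1) Grouping:** Form $\Gamma$ groups of $B$ helpers, labeled $(\gamma,u)\in[\Gamma]\times\mathbb Z_B$, with home points $\alpha_{\gamma,u}$. The other $\nu-\Gamma B$ helpers are parity helpers.

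**2) Arranging the Groups and Partitioning the Models:** In *configuration* $\tau\in\mathbb Z_B^\Gamma$, helper $(\gamma,u)$ sits at the point $\alpha_{\gamma,u+\tau_\gamma}$. Parity helpers always sit at their home points. Thus the positions of all helpers outside group $\gamma$ are determined by $\tau_{-\gamma}$.

Divide the coordinates into blocks of length $\Gamma B^{\Gamma+1}$, and index each block by $(\tau,\gamma,t)\in\mathbb Z_B^\Gamma\times[\Gamma]\times\mathbb Z_B$. Here and below, we pad with zeros when needed, which does not affect the limit $L\to\infty$.

Steps 3 and 4 form the first round. Every user performs them independently for every block. We omit the user and block indices.

**3) Masking:** The user draws independent uniform seeds $Z_{\gamma,\sigma,t,a}\in\mathbb Z_\ell$, for $\gamma\in[\Gamma]$, $\sigma\in\mathbb Z_B^{\Gamma-1}$, $t\in\mathbb Z_B$ and $a\in[\kappa]$. It sends
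$$S_{\tau,\gamma,t}=W_{\tau,\gamma,t}+\sum_{a\in\mathcal A_{\tau_\gamma}}Z_{\gamma,\tau_{-\gamma},t,a}\pmod\ell\tag{5}$$
to helper $(\gamma,t-\tau_\gamma)$, who sits at $\alpha_{\gamma,t}$ in configuration $\tau$.

**4) Sending Parities and Seed Shares:** For each $\tau$ and $s\in\mathbb Z_\ell$, the user interpolates at random a function $F_{\tau,s}$ with
$$F_{\tau,s}(\alpha_{\gamma,t})=\mathbb 1[S_{\tau,\gamma,t}=s]\quad\text{for all }\gamma,t.$$
It sends each parity helper the value at that helper's point. Group members need no message, since (5) gives them their values in configuration $\tau$.

For each $\gamma,\sigma,a$ and $z\in\mathbb Z_\ell$, the user also interpolates at random a function $G_{\gamma,\sigma,a,z}$ with
$$G_{\gamma,\sigma,a,z}(\alpha_{\gamma,t})=\mathbb 1[Z_{\gamma,\sigma,t,a}=z]\quad\text{for all }t.$$
Each helper outside group $\gamma$ receives the value at the point where it sits when $\tau_{-\gamma}=\sigma$.

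**5) Local Conversion:** For any map $g:\mathbb Z_\ell\to\mathbb F_q$, define
$$Q^{g}_{\tau,\gamma}=\sum_{s,\,(z_a)}g\Big(s-\sum_a z_a\Big)\,F_{\tau,s}\prod_{a}G_{\gamma,\tau_{-\gamma},a,z_a},\tag{6}$$
where $a$ ranges over $\mathcal A_{\tau_\gamma}$, and $s$ and each $z_a$ range over $\mathbb Z_\ell$.

At $\alpha_{\gamma,t}$, the product of indicators vanishes unless $s$ and the $z_a$ are the true masked entry and seeds. By (5),
$$Q^g_{\tau,\gamma}(\alpha_{\gamma,t})=g(W_{\tau,\gamma,t})\quad\text{for all }t.\tag{7}$$
Every helper outside group $\gamma$ knows all factors in (6) at its point in configuration $\tau$. It can therefore evaluate $Q^g_{\tau,\gamma}$ there without communication.

By (P1), $Q^g_{\tau,\gamma}\in\mathcal L(d)$ with $d=(\Gamma+c)B+(c+1)(T-1+\eta)$. Since $E\le B$,
$$d+B+D<(\Gamma+c+1)B+(c+1)E\le\nu.\tag{8}$$
Hence more than $d$ surviving helpers lie outside group $\gamma$.

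**6) Aggregation and Resharing:** After the first round, every surviving helper knows $\mathcal D$. Fix a set $\mathcal C$ of users and scalar maps $g_n$. For each $(\tau,\gamma)$, the helpers add their evaluations of (6) over the users $n\in\mathcal C\setminus\mathcal D$, using $g_n$ for user $n$. They apply Lemma 1 to the resulting functions from $K$ blocks, which (8) permits.

By (7), the point $x=\alpha_{\gamma,t}$ yields a sharing of width $K$ of
$$\sum_{n\in\mathcal C\setminus\mathcal D}g_n(W_{n,\tau,\gamma,t})$$
across these $K$ blocks. This step costs each helper at most $\nu/(BK)$ field symbols per coordinate.

**7) Communication with the Server:** To deliver a sharing of width $K\le\nu-E$, exactly $K+T+\eta$ surviving helpers send their values. The server recovers the shared vector by (P2).

## VI. Theoretical Analysis

Privacy of all the schemes below is proved in Section VI-E.

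### A. Communication Loads and Proof of Theorem 4

In one block, a user sends $\Gamma B^{\Gamma+1}$ masked entries, $\ell(\nu-\Gamma B)B^\Gamma$ values of the functions $F$, and at most $\Gamma B^{\Gamma-1}\kappa\ell\nu$ values of the functions $G$. Its first-round load is therefore at most
$$\log\ell+\ell\Big(\frac{\nu-\Gamma B}{\Gamma B}+\frac{\kappa\nu}{B^2}\Big)\log q.$$
By (4), the two fractions are at most $(2c+3)/\Gamma$ and $256c\theta\Gamma^2$. The first-round load is thus at most
$$\log\ell+O\big(\ell\,\theta^{1/3}\log\tfrac1\theta\,\log q\big).\tag{9}$$

For Theorem 4, use polynomials over $\mathbb F_p$, with $E=T+D$ and $K=\nu-T-D$. Run Steps 5–7 with $\mathcal C=[N]$ for each of the $r$ components of the maps $g_n$, in parallel.

Steps 6 and 7 take one round each. They cost each helper at most $r(\frac{\nu}{BK}+\frac1K)=O(r\theta^{1/3})$ symbols per coordinate. The server receives $r(K+T)/K$ symbols per coordinate. Every active link has a helper at one end, which bounds the number of links. ∎

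### B. Proof of Theorem 2

The factor $\log q$ in (9) must now be independent of $N$. We count small clusters of users in a small field, and combine the counts while they remain shared.

**Choice of field.** We use the following result [18], [19, Ch. 4.1]. For distinct primes $p,m\ge5$, the modular curve $X_0(m)$ has good reduction modulo $p$. The reduced curve has genus at most $(m+1)/12$ and at least $(p-1)(m+1)/12$ points over $\mathbb F_{p^2}$.

Fix a large prime $p$, and set $q=p^2$ and $\nu=N$. For large $N$, Bertrand's postulate gives a prime $m>p$ between $36N/(p-1)$ and $72N/(p-1)$. The curve has more than $2N$ rational points, and $\eta\le13N/(p-1)$.

Since $T+D=o(N)$, we may take $E=\lceil14N/(p-1)\rceil$ for large $N$. Then $\theta=\Theta(1/p)$. We take $p$ large enough that $\theta\le\min\{\theta_0,1/(4\ell)\}$, and set $K=\lfloor N/(4\ell)\rfloor$.

**Gates.** A *gate* applies a public polynomial of degree at most $2\ell$, in any number of variables, coordinate-wise to shared vectors. Applying the polynomial to sharings of width $K$ gives an element of $\mathcal L(2\ell(K+T-1+\eta))$. Enough helpers survive for Lemma 1, because
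$$2\ell(K+T-1+\eta)+D<2\ell(K+E)\le N.$$

Process $K$ instances of the gate together, and view their results as the rows of a $K\times K$ matrix. Lemma 1 at $\beta_1,\dots,\beta_K$ gives sharings of the columns. A second application gives sharings of the rows. A gate therefore costs the whole network at most $2N^2/K^2=O(\ell^2)$ symbols per coordinate. Every two-input Boolean gate is a polynomial of degree at most two.

**Counting within clusters.** Perform the first round. Divide the users into $\lceil N/(p-1)\rceil$ clusters of size at most $p-1$. For each cluster and each symbol $s$, run Steps 5 and 6 with $g_n(w)=\mathbb 1[w=s]$.

The helpers now hold sharings of the cluster counts, which lie in $\{0,\dots,p-1\}$ and so do not wrap around. The cost per user and coordinate is
$$\ell\Big\lceil\frac{N}{p-1}\Big\rceil\frac{N}{BK}=O(\ell^2p^{-2/3})\ \text{symbols}.$$

**Adding the counts.** Let $x$ be a count and $k=\lceil\sqrt p\,\rceil$. As in [20], compute $x^i$ and $x^{ki}$ for all $i\le k$, using $O(\sqrt p)$ gates. Each binary digit of $x$ is a polynomial in $x$ of degree below $p$. It is therefore a polynomial of degree at most two in these powers, and takes one more gate.

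For each symbol, add the cluster counts with a binary tree of adders. An adder at level $i$ has $O(\log p+i)$ gates. In total, $O(\ell N/\sqrt p)$ gates give the histogram in binary. They cost $O(\ell^3p^{-1/2})$ symbols per user and coordinate.

**Applying the rule.** Split the binary digits of each of the $\ell$ totals into two halves. For each half, compute the indicators of its $O(\sqrt N)$ possible values, using $O(\sqrt N)$ gates. Every function of the histogram is a polynomial of degree at most $2\ell$ in these indicators.

Number the possible values of the rule, for the known $\mathcal D$, by integers below $\mu$. Then $\lceil\log\mu\rceil$ further gates give the number of the result in binary.

**Delivering the result.** Let $J=\lceil\log N\rceil$. A circuit of size polylogarithmic in $N$ rewrites $J$ results, regarded as base-$\mu$ digits, as $\lceil J\log_q\mu\rceil$ elements of $\mathbb F_q$.

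Put $K'=N-E$. Lemma 1 turns $K'$ sharings of width $K$ of these elements into $K$ sharings of width $K'$, and Step 7 delivers them. The last two stages together cost the network $o(N)$ bits per coordinate.

Combining these costs with (9), for each fixed large $p$ we obtain
$$R_{\rm user}\le\log\ell+O(\ell^3p^{-1/3}\log^2p)+o(1),\qquad R_{\rm server}\le\frac{\log\mu+(\log q)/J}{1-\theta}.$$
These bounds are uniform over the rule. Letting $p$ grow sufficiently slowly with $N$ proves the theorem. ∎

**Remark 3.** For a fixed target gap, $p$ and $\Gamma$ are constants. The required model length is then polynomial in $N$, with a degree that grows as the gap shrinks.

### C. Proof of Theorem 1

Fix $0<\varepsilon<1$. It suffices to come within a factor $1+O(\varepsilon)$ of both bounds for all large $N$, uniformly in $\ell$.

If $\ell\le2^{1/\varepsilon}$, apply Theorem 2 to each of these finitely many alphabets.

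If $2^{1/\varepsilon}<\ell\le N^{1/\varepsilon}$, write each entry with $\lceil\log\ell\rceil\le(1+\varepsilon)\log\ell$ binary digits. For each digit position, run the scheme of Section VI-B on the binary alphabet until the total count is shared in binary. For a suitable fixed $p$, this costs at most $1+\varepsilon$ bits per user and position. A circuit of size polylogarithmic in $N$ combines the shared counts into the integer sum. Only this sum is delivered, as in Section VI-B.

If $\ell>N^{1/\varepsilon}$, the single-group method of SwiftAgg+ suffices. Use polynomials over a prime field of size $2N\ell<p\le4N\ell$. Every user deals sharings of width $N-T-D$ of its model, and Step 7 delivers their sum. Both loads are $(1+o(1))\log p$, and $\log p\le(1+\varepsilon)\log\ell+2$. ∎

### D. Proof of Theorem 3

For some $\mathcal D$, the server must distinguish $\mu^L$ outputs. This gives $R_{\rm server}\ge\log\mu$. For the per-user bound, take $\mathcal D=\emptyset$.

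We first show that the messages determine all the models. Suppose that two executions have identical messages, while user $n$ has different models $\mathbf w$ and $\mathbf w'$ in them. By sensitivity, there are models $\mathbf v$ of the other users for which $(\mathbf w,\mathbf v)$ and $(\mathbf w',\mathbf v)$ have different outputs.

By (2) for $\mathcal T=\{n\}$, some execution on $(\mathbf w,\mathbf v)$ has the same messages on the links of user $n$ as the two given executions. In that execution, replace the model and randomness of user $n$ by those from the given execution with $\mathbf w'$. By induction over the rounds, no message changes. This contradicts correctness.

Now let the models be independent and uniform. Let $|\mathcal T|=T'$ and $\mathcal H=[N]\setminus\mathcal T$, and let $\Pi_{\mathcal H}$ be the messages exchanged within $\mathcal H$. All other messages are determined by $(V_{\mathcal T},\mathcal X)$. By the preceding claim and (1),
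$$H(\Pi_{\mathcal H})\ge H(\mathbf W_{\mathcal H}\mid V_{\mathcal T},\mathcal X,\mathbf Y)=H(\mathbf W_{\mathcal H}\mid\mathbf W_{\mathcal T},\mathbf Y)\ge L\big((N-T')\log\ell-\log\mu\big).$$

For a uniformly chosen $\mathcal T$, each user-to-user link lies within $\mathcal H$ with probability $\frac{(N-T')(N-T'-1)}{N(N-1)}$. The average of $H(\Pi_{\mathcal H})$ is at most this fraction of the total size of all messages. Dividing by $NL$ gives (3). ∎

### E. Proof of Privacy

Fix $\mathcal D$, a coalition $\mathcal T$ with $|\mathcal T|\le T$, and the values of all models.

**Lemma 3.** *The symbols that $\mathcal T$ receives from an honest user in Steps 3 and 4 are independent and uniform on their alphabets.*

*Proof.* Fix a block and a triple $(\gamma,\sigma,t)$. The seeds $Z_{\gamma,\sigma,t,a}$ mask exactly the $B$ entries $(\tau,\gamma,t)$ with $\tau_{-\gamma}=\sigma$. Among these, helper $(\gamma,u)$ receives only the one with $\tau_\gamma=t-u$.

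The coalition therefore sees at most $T$ of these entries, masked through sets $\mathcal A_v$ with distinct indices $v$. By Lemma 2, the masked entries it sees are independent and uniform. Different triples and blocks use independent seeds.

Now condition on all seeds. The functions $F$ and $G$ are independent random interpolations. For each of them, the coalition receives values at no more than $T$ points, and none of these points has a prescribed value. These values are thus independent and uniform, whatever the seeds. ∎

Outside Steps 3 and 4, every message between users is part of a dealt sharing. For each width $K$, (P3) gives a linear map $\Lambda$ such that $\Lambda(\mathbf x)$ is a sharing of $\mathbf x$ that vanishes at the coalition's home points.

Write each dealt sharing of a vector $\mathbf x$ as
$$\Lambda(\mathbf x)+P^0 .$$
Conditioned on everything generated earlier, $P^0$ is a uniform sharing of zero. The number and widths of the dealt sharings are fixed by $\mathcal D$.

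Let $\Omega$ consist of the coalition's own randomness in Steps 3 and 4, the symbols in Lemma 3 for all honest users, and all the functions $P^0$. The distribution of $\Omega$ does not depend on the models.

From each dealt sharing, the coalition receives only values of $P^0$. A sharing dealt by a coalition member is determined by its $P^0$ and that member's earlier view. By induction over the rounds, $V_{\mathcal T}$ is a function of $(\mathbf W_{\mathcal T},\Omega)$. This proves (2).

Every sharing delivered to the server is a public linear combination of dealt sharings of one width. Its shared vector $\mathbf y$ is a function of $\mathbf Y$. By linearity, the sharing equals $\Lambda(\mathbf y)$ plus the same combination of the functions $P^0$. Hence $\mathcal X$ is a function of $(\mathbf Y,\Omega)$, which proves (1). ∎

## VII. Conclusion

We proposed CacheAgg, which asymptotically attains both cut-set bounds for the secure aggregation of long integer vectors when $T+D=o(N)$. This closes the per-user gap left by SwiftAgg+. On a fixed alphabet, the scheme computes every symmetric rule at $(1+o(1))\log\ell$ bits per user and entry. For sensitive rules, this is possible only when $T=o(N)$.

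The scheme needs long blocks, and its overhead vanishes slowly. It remains open how short the blocks can be, what the optimal load is when $T$ is proportional to $N$, and which other non-symmetric rules can be computed at the same load.
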